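# Overconfidence in Computation-Aware Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Computation-aware Gaussian processes widen an approximate posterior to account for work that was left undone. Their most widely used instance, IterGP-CG, selects its computations by conjugate gradients. Since its variance is never below that of the exact posterior, it is regarded as safe to stop early. We show that it is not, even for data drawn from the model. We prove that (i) for every bounded continuous kernel of infinite rank, the large-sample error of its mean *tends to infinity* with the number of iterations, with or without a fixed-rank preconditioner, and (ii) under regular polynomial eigenvalue decay, the error rises to a power of the sample size, and the coverage of credible balls jumps from zero to one at an explicit threshold. Finally, we prove that (iii) refitting the mean, with no further matrix-vector products, makes the reported variance bound the expected squared error up to a factor of two, for every kernel.

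## 1 Introduction

Gaussian process (GP) regression on large datasets often relies on the method of conjugate gradients (CG), stopped before convergence [8]. Wenger et al. [1] proposed to report the resulting error as part of the posterior. Their class of methods, IterGP, conditions the prior on a few projections of the data, called *actions*, and returns a *combined uncertainty* that dominates the exact posterior covariance. For this reason IterGP has been described as never overconfident [2].

If the actions are independent of the labels, Bayes' rule justifies the combined uncertainty. The actions of CG, however, are computed from the labels. This is known to spoil calibration, but the effect is generally reported to be conservative [3, 5]. A user would then lose only some sharpness by stopping early.

A small example shows that more can be lost. Take the kernel $k\equiv1$ and $n$ observations of a constant $c\neq0$ with noise variance $\sigma^2$. The first action of CG is the label vector $y$, which gives, as $n\to\infty$,

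$$
\mu_1=\frac{(\mathbf 1^\top y)\|y\|^2}{(\mathbf 1^\top y)^2+\sigma^2\|y\|^2}\to c+\frac{\sigma^2}{c},\qquad
k_1=\frac{\sigma^2\|y\|^2}{(\mathbf 1^\top y)^2+\sigma^2\|y\|^2}\to0 .
$$

The combined posterior concentrates on the wrong value. Here a second iteration repairs the damage, because the kernel has rank one. We show that for kernels of infinite rank further iterations make it worse, and can continue to do so for polynomially many steps. Table 1 gives an example.

**Table 1:** *IterGP-CG after $i\asymp n^\gamma$ iterations, for a Matérn(1/2) kernel and uniform inputs on an interval.* Entries are orders in probability for a typical iteration.

| Budget | Mean squared error | Reported variance | Limiting coverage | Error after refitting |
|---|---|---|---|---|
| $0<\gamma\le\frac16$ | $i^3$ | $1/i$ | 0 | $\lesssim i^{-2}$ |
| $\frac16\le\gamma<\frac14$ | $n^2i^{-9}$ | $1/i$ | 0 | $\lesssim i^{-2}$ |
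| $\frac14<\gamma<\frac12$ | $\lesssim n^{-1/2}$ | $\gtrsim1/i$ | 1 | $\lesssim n^{-1/2}$ |

The worst-case bound of [1, Cor. 1] remains true. It is relative to the RKHS norm of a function that interpolates the *noisy* labels. That norm is at least of order $\sqrt n$, which leaves room for everything proved here.

**Contribution** We determine when the combined uncertainty of IterGP-CG can be trusted. We prove a sum rule that forces its error to diverge for every bounded continuous kernel of infinite rank (Theorem 1), and show that pointwise intervals fail too (Corollary 1). We find the exact order of the error when the budget grows with the sample size (Theorem 2) and the threshold between over- and underconfidence (Theorem 3). We then remove the overconfidence, up to a constant, at negligible cost (Theorem 4). The statements about the mean apply equally to ordinary CG-based GP regression.

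## 2 Computation-Aware Inference with Residual Actions

We observe $y_j=h(x_j)+\varepsilon_j$ for $j=1,\dots,n$. The inputs $X=(x_1,\dots,x_n)$ are iid from a distribution $\nu$ on $\mathcal X\subseteq\mathbb R^d$, and the noise is independent $\mathcal N(0,\sigma^2)$ with $\sigma^2>0$ fixed. Arithmetic is exact throughout.

**Gaussian Processes** The prior is $\mathcal{GP}(0,k)$, with $k$ continuous and $\kappa^2=\sup_xk(x,x)<\infty$. The matrix $K=k(X,X)$ has eigenpairs $(\lambda_j,u_j)$. The integral operator $T$ of $k$ on $L^2(\nu)$ has positive eigenvalues $t_j$ with orthonormal eigenfunctions $\varphi_j$. Eigenvalues are listed in decreasing order. With $\hat K=K+\sigma^2I$ and $v_*=\hat K^{-1}y$, the exact posterior has mean $\mu_*=k(\cdot,X)v_*$ and covariance $k_*=k-k(\cdot,X)\hat K^{-1}k(X,\cdot)$.

**Combined Uncertainty** Given a matrix of actions $S_i$, IterGP sets $C_i=S_i(S_i^\top\hat KS_i)^{-1}S_i^\top$ and $v_i=C_iy$, and returns

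$$
\mu_i=k(\cdot,X)v_i,\qquad k_i=k-k(\cdot,X)C_ik(X,\cdot)\succeq k_* .
$$

IterGP-CG takes the residual $r_i=y-\hat Kv_i$ as its next action. These actions span the Krylov space $\mathcal K_i(K,r_0)=\operatorname{span}\{r_0,\dots,K^{i-1}r_0\}$. We also treat two accelerated variants [1, Sec. S1.3].

- *Preconditioning of rank $b$* uses the actions $\hat P^{-1}r_i$, where $\hat P=\Psi\Psi^\top+\sigma^2I$ and $\Psi_{jl}=\psi_l(x_j)$ for fixed, linearly independent $\psi_1,\dots,\psi_b\in L^2(\nu)$. Nyström preconditioners with fixed inducing points have this form.
- *Deflation of rank $b$* first takes the actions $u_1,\dots,u_b$ and then residual actions. In this case $r_0$ is the component of $y$ orthogonal to $u_1,\dots,u_b$.

The index $i$ counts CG iterations only, and $b=0$ is plain IterGP-CG.

**Actual and Reported Error** With $\|g\|_n^2=\frac1n\sum_jg(x_j)^2$, we compare

$$
L_i=\|h-\mu_i\|_n^2\qquad\text{and}\qquad V_i=\tfrac1n\operatorname{tr}k_i(X,X).
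$$

For $\alpha\in(0,1)$, the *credible ball* is $\{g:\|g-\mu_i\|_n^2\le Q_i\}$, where $Q_i$ is the smallest value that gives it mass at least $1-\alpha$ under $\mathcal{GP}(\mu_i,k_i)$. Its *coverage* is the probability that it contains $h$.

### 2.1 The Cost of Removing Overconfidence

The defect lies in the mean. Algorithm 1 keeps the actions and the covariance, and minimizes the kernel ridge objective $\|y-Kv\|^2+\sigma^2v^\top Kv$ over the span of the actions.

> **Algorithm 1: IterGP-CG with a refitted mean**
> 1. Run IterGP-CG, with or without deflation, and store $S_i$ and $Z=\hat KS_i-\sigma^2S_i$.
> 2. Set $\tilde v_i=S_i(Z^\top Z+\sigma^2S_i^\top Z)^\dagger Z^\top y$ and $\tilde\mu_i=k(\cdot,X)\tilde v_i$.
> 3. Return $\mathcal{GP}(\tilde\mu_i,k_i)$.

IterGP computes $\hat KS_i$ anyway. Refitting therefore adds $O(n(b+i)^2)$ arithmetic operations and no kernel evaluations.

### 2.2 Related Work

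The miscalibration of Bayesian CG has been studied since the method was introduced [5, 6]. Hegde et al. [3, 4] obtain calibrated computation-aware GPs by replacing CG with affine solvers. The closest analysis of IterGP-CG itself is by Stankewitz and Szabó [7]. They prove optimal posterior contraction once the number of iterations reaches the effective dimension of the problem, up to a logarithm. We treat budgets below the effective dimension, where computational uncertainty dominates. Lin et al. [9] observed experimentally that the first CG steps can increase test error.

Several ingredients are classical. CG can diverge on inconsistent singular systems [12]. The identity in Proposition 2 underlies the relation between residual peaks and plateaus [10] and stopping rules for ill-posed problems [11]. Lemmas S2 and S4 use standard polynomial constructions [15, 16]. For $b=0$ the refitted mean is the kernel CG iterate of [13], and related estimators are analyzed in [14, 18]. To our knowledge, the failure of coverage, the two-sided rates, the threshold and the guarantee for the combined variance are new.

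## 3 Theoretical Analysis

We will show that

(a) *the error of IterGP-CG diverges while its reported variance stays bounded* (Theorem 1 and Corollary 1),

(b) *a sharp threshold separates overconfidence from underconfidence* (Theorems 2 and 3), and

(c) *the same variance bounds the error of the refitted mean* (Theorem 4).

### 3.1 Reported Variance and Residuals

The first result reduces coverage to the ratio $L_i/V_i$.

**Proposition 1** (Size of the Credible Ball)
*For any actions, $(1-\alpha)^2V_i/e\le Q_i\le V_i/\alpha$. If there are at most $a$ actions, then*

$$
\max\Big\{\operatorname{tr}k_*(X,X),\ \sum_{j>a}\lambda_j\Big\}\le nV_i\le n\kappa^2 .
$$

*Proof.* Under the combined posterior, $\|g-\mu_i\|_n^2$ is a nonnegative combination of independent $\chi_1^2$ variables with mean $V_i$. Markov's inequality gives $Q_i\le V_i/\alpha$. The Laplace transform at $t>0$ is at most $(1+2tV_i)^{-1/2}$, so a Chernoff bound with $t=1/(2Q_i)$ gives $1-\alpha\le\sqrt{eQ_i/V_i}$. The second claim follows from $k_*\preceq k_i\preceq k$ and Weyl's inequality, since $KC_iK$ has rank at most $a$. ∎

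The error is driven by the orthogonality of the residuals.

**Proposition 2** (Residual Identity, cf. [10, 11])
*Consider IterGP-CG with deflation of any rank, and let $\rho_i=\min\{\|r_0-\hat Kv\|^2:v\in\mathcal K_i(K,r_0)\}$. If $r_0,\dots,r_i\ne0$, then $\sum_{l=0}^i\|r_l\|^{-2}=1/\rho_i$.*

*Proof.* The $i+1$ residuals are orthogonal and lie in the affine space $r_0-\hat K\mathcal K_i(K,r_0)$, of dimension at most $i$. Hence they affinely span it. Now minimize $\sum_lc_l^2\|r_l\|^2$ subject to $\sum_lc_l=1$. ∎

As long as the iteration cannot fit the noise, $\rho_i$ stalls near $n\sigma^2$. The identity then forces the residuals of CG to be large.

### 3.2 Divergence of the Posterior Mean

**Theorem 1** (Divergence for Every Kernel)
*Let $T$ have infinite rank, and run IterGP-CG with a preconditioner of fixed rank $b\ge0$. For prior-almost every $h$ the following holds. For each $i$, almost surely as $n\to\infty$, the mean $\mu_i$ converges uniformly to a function $\bar\mu_i$ that does not depend on the sample, and $L_i\to e_i:=\|h-\bar\mu_i\|_{L^2(\nu)}^2$. These limits satisfy $e_ie_l\ge\sigma^4$ for all $i\ne l$, and*

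$$
\boxed{\ \sum_{i=0}^\infty\frac1{\sigma^2+e_i}\le\frac1{\sigma^2}\ }\tag{1}
$$

*In particular $e_i\to\infty$. For all but finitely many $i$, almost surely the credible ball excludes $h$ for all large $n$. If $b=0$, then (1) is an equality, and*

$$
e_i\ge\sigma^4\Big/\sum_{j\ge i}\langle h,\varphi_j\rangle^2\qquad(i\ge1).\tag{2}
$$

*Proof.* See Section S1.1. ∎

Thus at most one iterate has a limiting error below the noise variance. By (2), smoothness works against the method: if the coefficients of $h$ decay exponentially, the error grows at least exponentially. No change to the covariance alone can help, unless it is allowed to exceed the prior covariance.

For homogeneous problems the failure occurs at every test input.

**Corollary 1** (Failure of Pointwise Intervals)
*Let $k$ be a stationary kernel of infinite rank on the torus $[0,1)^d$. Let $\nu$ be uniform, $b=0$ and $h\sim\mathcal{GP}(0,k)$. For every $x$ and every $c>0$,*

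$$
\lim_{i\to\infty}\limsup_{n\to\infty}\ \mathbb P\Big(|h(x)-\mu_i(x)|\le c\sqrt{k_i(x,x)+\sigma^2}\Big)=0 .
$$

*Proof.* See Section S1.2. ∎

### 3.3 The Error Under a Growing Budget

For fixed $n$, CG eventually reaches $\mu_*$. To see how far the error rises before then, we let the budget grow with $n$.

**Assumption 1.** We have $h\sim\mathcal{GP}(0,k)$ and $k(x,x')=\sum_jt_j\varphi_j(x)\varphi_j(x')$ with $\sup_j\|\varphi_j\|_\infty<\infty$. For some $\beta>1$,

$$
t_j\asymp j^{-\beta}\qquad\text{and}\qquad t_j-t_{j+1}\asymp j^{-\beta-1}.
$$

With uniform inputs on an interval, Brownian motion and the Matérn(1/2) kernel satisfy this with $\beta=2$. Cosine series give examples for every $\beta$.

Fix exponents $\gamma>0$ and $\eta\ge0$, and set

$$
m=\lceil n^\gamma\rceil,\qquad b=\lfloor n^\eta\rfloor-1,\qquad s=b+m,\qquad\xi=\max\{\gamma,\eta\}.
$$

We use deflation of rank $b$ and stop at a *typical iteration* $i$, drawn uniformly from $\{m+1,\dots,2m\}$ independently of the data. The total number of actions is then of order $s\asymp n^\xi$. We write $\asymp_P$ if a ratio and its inverse are both bounded in probability.

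**Theorem 2** (Exact Order of the Error)
*Under Assumption 1, if $\beta\xi+2\gamma<1$, then*

$$
\boxed{\ L_i\asymp_P\min\big\{s^{\beta-1}m^{3-2/\beta},\ n^2s^{1-3\beta}m^{2/\beta-5}\big\},\qquad V_i\asymp_Ps^{1-\beta}\ }\tag{3}
$$

*The bounds on $V_i$, and the lower bound on $L_i$ divided by $m$, hold simultaneously for all $m<i\le2m$.*

*Proof.* See Section S2.2. ∎

Without deflation, the error in (3) grows like $i^{\beta+2-2/\beta}$ until it reaches the order

$$
n^{(\beta^2+2\beta-2)/(2\beta^2+3\beta-2)}\gg n^{1/3}.
$$

By comparison, ignoring the data gives an error of order one. On the rising branch, increasing the deflation rank beyond $m$ *increases* the error and decreases the reported variance.

### 3.4 The Threshold Between Over- and Underconfidence

The effective dimension is of order $n^{1/\beta}$. The next result covers all smaller polynomial budgets, apart from one boundary.

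**Theorem 3** (Sharp Threshold for Coverage)
*Let Assumption 1 hold, let $\beta\xi<1$, and put $\theta=\max\{2,\frac52-\frac1\beta\}$. For every $\alpha\in(0,1)$:*

1. *If $\beta\xi+\theta\gamma<1$, then $L_i/V_i\to\infty$ in probability and the coverage tends to 0.*
2. *If $\beta\xi+\theta\gamma>1$, then $L_i/V_i\to0$ in probability and the coverage tends to 1.*

*Proof.* See Section S2.3. ∎

For plain IterGP-CG the threshold lies at $n^{1/(\beta+\theta)}$ iterations. On neither side does the combined variance have the order of the error. If $\beta\le2$, overconfidence ends only at $n^{1/(\beta+2)}$ iterations, and at any larger exponent the computational error is already smaller than every power of $1/n$.

### 3.5 Combined Uncertainty as a Bound for the Refitted Mean

**Theorem 4** (Validity After Refitting)
*Fix any kernel, any inputs with $K\ne0$ and any deflation rank. Let $h\sim\mathcal{GP}(0,k)$ and $\tilde L_i=\|h-\tilde\mu_i\|_n^2$. For every $i$,*

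$$
\boxed{\ \mathbb E\,\tilde L_i\le2\inf_yV_i\ }\tag{4}
$$

*Let $J=\lceil\log_2(1+\lambda_1/\sigma^2)\rceil$. With probability at least $1-\alpha$,*

$$
\tilde L_i\le6\Big(1+\sqrt{2\log\tfrac{J+2}\alpha}\Big)^2V_i\quad\text{for all }i\text{ simultaneously}.\tag{5}
$$

*In the setting of Theorem 3, moreover, $\tilde L_i=O_P\big((sm^{2/\beta})^{1-\beta}+n^{1/\beta-1}\big)$, and the coverage of the credible ball centered at $\tilde\mu_i$ tends to 1.*

*Proof.* See Section S3. ∎

Since (5) is uniform in $i$, it holds under any data-dependent stopping criterion.

## 4 Conclusion

A variance larger than that of the exact posterior does not make an approximation safe when its actions depend on the labels. IterGP-CG passes through a long phase in which it becomes more certain and less accurate, and then turns underconfident at a sharp threshold. Refitting the mean removes the first phase at negligible cost.

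The results have limits. Theorems 2 and 3 are sharp for typical iterations and regularly spaced eigenvalues, and we do not analyze rounding errors. Theorem 4 controls the average error over the training inputs. It gives neither pointwise coverage nor exact calibration.

---

# Supplementary Material

## S1 The Large-Sample Limit

### S1.1 Proof of Theorem 1

Let $\mathcal L$ be the space of square-integrable functions of one observation $(x,y)$. It contains $L^2(\nu)$, the noise $\varepsilon\perp L^2(\nu)$ and the label $Y=h+\varepsilon$. Extend $T$ to $\mathcal L$ by $(Tf)(\cdot)=\mathbb E[k(\cdot,x)f(x,y)]$, so that $T\varepsilon=0$. Let $B$ be the orthogonal projection onto $\{\psi_1,\dots,\psi_b\}^\perp$, and put $A=BTB$.

The operator $A$ is compact, positive semidefinite and of infinite rank, so it has infinitely many distinct positive eigenvalues. If $\varphi$ is a unit eigenfunction with eigenvalue $a>0$, then $\langle h,\varphi\rangle\sim\mathcal N(0,a)$ under the prior. Hence almost every $h$ has a nonzero component in infinitely many of these eigenspaces. Almost every $h$ is also orthogonal to $\ker T$. Fix such an $h$.

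**Convergence.** For $f_n\in\mathbb R^n$ and $f\in\mathcal L$, write $f_n\rightsquigarrow f$ if $\frac1n\sum_j(f_{n,j}-f(x_j,y_j))^2\to0$ almost surely. The following three facts hold when $f_n\rightsquigarrow f$ and $f_n'\rightsquigarrow f'$.

1. We have $\frac1nf_n^\top f_n'\to\langle f,f'\rangle$, by the strong law and Cauchy–Schwarz.
2. We have $\frac1nk(\cdot,X)f_n\to Tf$ in the separable RKHS $\mathcal H_k$, and hence uniformly. This follows from the strong law in $\mathcal H_k$ and the bound $\|\frac1nk(\cdot,X)z\|_{\mathcal H_k}\le\kappa\|z\|/\sqrt n$. In particular $\frac1n\hat Kf_n\rightsquigarrow Tf$.
3. For $B_n=\sigma^2\hat P^{-1}=I-\Psi(\Psi^\top\Psi+\sigma^2I)^{-1}\Psi^\top$, we have $B_nf_n\rightsquigarrow Bf$, by the first fact.

The actions span the same space as the columns $B_n(\frac1n\hat KB_n)^ly\rightsquigarrow A^lBY$, $0\le l<i$, of a matrix $S$. Therefore

$$
\mu_i=\tfrac1nk(\cdot,X)S\,\big(\tfrac1{n^2}S^\top\hat KS\big)^{-1}\tfrac1nS^\top y .
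$$

The matrix being inverted tends to $(\langle BY,A^{l+l'+1}BY\rangle)_{l,l'}$, which is positive definite by the choice of $h$. So $\mu_i$ converges uniformly to $\bar\mu_i=T\bar v_i$, where $\bar v_i\in\mathcal K_i(A,BY)$ is determined by

$$
\bar r_i:=BY-A\bar v_i=\varepsilon+B(h-\bar\mu_i)\ \perp\ \mathcal K_i(A,BY).
$$

The first fact gives $L_i\to e_i$.

**The sum rule.** Since $\bar r_i\in\mathcal K_{i+1}(A,BY)$, the $\bar r_i$ are mutually orthogonal. Thus $\langle B(h-\bar\mu_i),B(h-\bar\mu_l)\rangle=-\sigma^2$ for $i\ne l$, and Cauchy–Schwarz gives $e_ie_l\ge\sigma^4$. Moreover $\langle\varepsilon,\bar r_i\rangle=\sigma^2$ and $\|\bar r_i\|^2\le\sigma^2+e_i$. By Bessel's inequality,

$$
\sum_i\frac{\sigma^4}{\sigma^2+e_i}\le\sum_i\frac{\langle\varepsilon,\bar r_i\rangle^2}{\|\bar r_i\|^2}\le\sigma^2 .
$$

This is (1). The claim about credible balls follows from $Q_i\le\kappa^2/\alpha$.

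Now let $b=0$. The first inequality above is then an equality. The $\bar r_i$ span $\bigcup_i\mathcal K_i(T,Y)$, whose closure contains $\varepsilon=\lim_l(I-T/t_1)^lY$. By Parseval's identity, the second inequality is an equality too.

Finally, let $p(\zeta)=\prod_{j<i}(1-\zeta/t_j)$. Then $\bar r_i$ is orthogonal to $p(T)Y=\varepsilon+p(T)h$, so $\sigma^4\le e_i\|p(T)h\|^2\le e_i\sum_{j\ge i}\langle h,\varphi_j\rangle^2$. This is (2). ∎

### S1.2 Proof of Corollary 1

Since $k_i(x,x)\le\kappa^2$ and $\mu_i(x)\to\bar\mu_i(x)$, it suffices to show that $\mathbb P(|h(x)-\bar\mu_i(x)|\le C)\to0$ for each constant $C$.

Expand $h$ in its Fourier series, whose phases are iid uniform and independent of the amplitudes and the constant term. We have $h-\bar\mu_i=p_i(T)h$ for a polynomial $p_i$ determined by the moments $\langle Y,T^lY\rangle$. These do not depend on the phases. Conditionally on everything but the phases,

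$$
h(x)-\bar\mu_i(x)=a_0+\sum_{l\ge1}a_l\cos\vartheta_l,\qquad e_i=a_0^2+\tau^2,\qquad\tau^2=\tfrac12\sum_{l\ge1}a_l^2,
$$

with constant $a_l$ and iid uniform $\vartheta_l$. We bound the conditional probability of $[-C,C]$ for large $e_i$.

- If $\tau\le e_i^{1/4}$, Chebyshev's inequality gives $O(e_i^{-1/2})$.
- If $\tau>e_i^{1/4}$ and some $l\ge1$ has $|a_l|\ge\sqrt\tau$, condition on the other phases. The arcsine law of $\cos\vartheta_l$ gives $O(\tau^{-1/4})$.
- Otherwise, the Berry–Esseen theorem gives $O(C/\tau+\sup_{l\ge1}|a_l|/\tau)=O(\tau^{-1/2})$.

Since $e_i\to\infty$ almost surely, dominated convergence completes the proof. ∎

## S2 Growing Budgets

Throughout this section Assumption 1 holds and $\beta\xi<1$. After rescaling we take $\sigma=1$. Define

$$
\Lambda=ns^{-\beta},\qquad\delta=\frac\Lambda{m^2},\qquad M=sm^{2/\beta},\qquad D=\min\Big\{\frac{n^2}{\delta M},\ \delta^3M\Big\}.
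$$

Then $\Lambda\to\infty$ and $\delta=nM^{-\beta}$, and the rate for $L_i$ in (3) equals $mD/n$. One may think of $\delta$ as the smallest eigenvalue that $m$ iterations can distinguish from zero, and of $M$ as the number of eigenvalues above it.

### S2.1 The Spectrum and Polynomials on It

**Lemma S1** (Empirical Eigenvalues)
*With probability tending to one, $\lambda_j\lesssim nj^{-\beta}$ for all $j$, and $|\lambda_j/(nt_j)-1|\lesssim\sqrt{j\log n/n}$ for all $j\le n/\log^2n$.*

*Proof.* The terms $j>l$ of the expansion of $k$ contribute a positive semidefinite matrix of trace $O(nl^{1-\beta})$ to $K$. By Weyl's inequality, $\sum_{j>l}\lambda_j\lesssim nl^{1-\beta}$. Together with $\operatorname{tr}K\lesssim n$, this gives the first claim.

For the second, truncate the expansion after $N=\lceil n^{(\beta+1)/(\beta-1)}\rceil$ terms. This changes each eigenvalue by $O(n^{-\beta})$, which is negligible. Let $\Sigma=\operatorname{diag}(t_l)_{l\le N}$, and let $\Sigma_n$ be the empirical second-moment matrix of the features $(\sqrt{t_l}\varphi_l(x))_{l\le N}$. The truncated kernel matrix has the same nonzero eigenvalues as $n\Sigma_n$.

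The matrix Bernstein inequality [17, Thm. 1.4] states that independent, centered, symmetric $N\times N$ matrices with $\|Z_l\|\le U$ and $\|\sum_l\mathbb EZ_l^2\|\le v$ satisfy

$$
\mathbb P\Big(\Big\|\sum_lZ_l\Big\|\ge z\Big)\le2N\exp\Big(-\frac{z^2}{2v+2Uz/3}\Big).
$$

After multiplication by $(\Sigma+t_jI)^{-1/2}$, the features have squared norm $O(j)$ and second moment at most $I$. So we may take $U\lesssim j$ and $v\lesssim nj$. With probability at least $1-n^{-2}$ we get $\pm(\Sigma_n-\Sigma)\preceq\epsilon(\Sigma+t_jI)$, where $\epsilon\lesssim\sqrt{j\log n/n}$. The $j$th eigenvalue of $\Sigma_n$ is then within $2\epsilon t_j$ of $t_j$. Take a union bound over $j$. ∎

From now on we condition on inputs for which Lemma S1 holds, and sums over $j$ run over $j>b$ unless stated otherwise. The variables $w_j=(u_j^\top y)^2/(1+\lambda_j)$ are iid $\chi_1^2$. Let $\mathcal P_i$ be the set of polynomials of degree at most $i$ with $p(-1)=1$. The residuals of vectors in $v_0+\mathcal K_i(K,r_0)$ are exactly the vectors $p(K)r_0$ with $p\in\mathcal P_i$. Hence

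$$
R_i:=\|v_*-v_i\|_{\hat K}^2=\min_{p\in\mathcal P_i}\sum_jw_jp(\lambda_j)^2,\qquad
\rho_i=\min_{p\in\mathcal P_i}\sum_jw_j(1+\lambda_j)p(\lambda_j)^2.\tag{S1}
$$

**Lemma S2** (A Damping Polynomial)
*There is $g\in\mathcal P_{m-1}$, depending only on $K$, with $|g(\lambda_j)|\le1$ for $j>b$ and $\sum_jw_j\lambda_j^ag(\lambda_j)^2=O_P(\delta^aM)$ for $a\in\{1,2\}$.*

*Proof.* Let $m'=\lfloor m/2\rfloor$, and define $F$ by $F(\sin^2\phi)=\big(\frac{\sin m'\phi}{m'\sin\phi}\big)^2$. This polynomial has degree $m'-1$ and only positive roots. It satisfies $F(0)=1$ and $0\le F(\zeta)\le\min\{1,1/(m'^2\zeta)\}$ on $[0,1]$. Put

$$
g_0(\zeta)=F(\zeta/\lambda_{b+m'})\prod_{j=b+1}^{b+m'}(1-\zeta/\lambda_j),\qquad g=g_0/g_0(-1).
$$

Since $g_0(-1)\ge1$ and $\lambda_{b+m'}\lesssim\Lambda$, we have $|g(\lambda_j)|\le\min\{1,C\delta/\lambda_j\}$ for $j>b$. In $\sum_j\lambda_j^ag(\lambda_j)^2$, each term with $j\le M$ is $O(\delta^a)$. The remaining terms sum to $O(n^aM^{1-a\beta})=O(\delta^aM)$. Apply Markov's inequality. ∎

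The next lemma is the main estimate. It shows that no polynomial of comparable degree does better, even one chosen after seeing the labels.

**Lemma S3** (A Sampling Inequality)
*Suppose $\delta\gtrsim1$. There is a random variable $\Xi=O_P(1)$ such that all real polynomials $q$ of degree at most $2m$ satisfy, for $a\in\{1,2\}$,*

$$
\sup_{\zeta\in\mathbb C,\ |\zeta|\le2\delta}|q(\zeta)|^2\le\frac{\Xi}{\delta^aM}\sum_jw_j\lambda_j^aq(\lambda_j)^2 .
$$

*Proof.* Let $c>0$ be a small constant. For $l=1,\dots,2m$, define the window $\{c\delta\omega^2:l\le\omega\le l+\frac14\}$, which we say has level $l$. Add three extra windows of level 1, given by $\omega\in[0.1,0.2]$, $[0.3,0.4]$ and $[0.5,0.6]$.

*Counting eigenvalues.* The numbers $nt_j$ in a window of level $l$ have indices $j\asymp c^{-1/\beta}Ml^{-2/\beta}\gtrsim c^{-1/\beta}s$. These exceed $b$ if $c$ is small, and they are $O(n^{1/\beta})$. The window has relative length of order $1/l$, and the $nt_j$ have relative spacing of order $1/j$. Also $Ml^{-1-2/\beta}\ge\frac18$. For small $c$, the middle third of the window therefore contains at least $\max\{3,Ml^{-3}\}$ of the $nt_j$. Fix such a $c$. Since

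$$
l^2\,\frac{j\log n}n\lesssim\frac{sm^2\log n}n\lesssim s^{1-\beta}\log n\to0,
$$

Lemma S1 places the corresponding $\lambda_j$ in the window for large $n$.

*Interpolation.* Choose any one node in each window, and write $c\delta\omega_l^2$ for the node in the $l$th regular window. The Lagrange polynomial of a node $\zeta_0$ is

$$
\prod_{\zeta'\ne\zeta_0}\frac{1-\zeta/\zeta'}{1-\zeta_0/\zeta'},
$$

where $\zeta'$ runs over the other nodes. We claim that it is $O(l^{-4})$ on $|\zeta|\le2\delta$ if $\zeta_0$ has level $l$, uniformly over the choice of nodes.

The product of the numerators is $O(1)$, because $\sum1/\zeta'\lesssim1/\delta$. If $\zeta_0$ is an extra node, the product of the denominators is bounded away from zero, and the claim follows. If $\zeta_0$ is a regular node, the three extra denominators contribute a factor $O(l^{-6})$. It remains to bound $\prod_{l'\ne l}|1-\omega_l^2/\omega_{l'}^2|^{-1}$. When all the $\omega$ are integers, this product equals

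$$
\frac{2\,((2m)!)^2}{(2m-l)!\,(2m+l)!}\le2 .
$$

Moving the nodes within their windows multiplies the factor indexed by $l'$ by at most

$$
\frac{l'^2-l^2}{l'^2-(l+\frac14)^2}\le1+\frac1{l'-l}-\frac1{l'}\qquad\text{if }l'>l,
$$

$$
\Big(1+\frac1{4l'}\Big)^2\frac{l-l'}{l-l'-\frac14}\le\exp\Big(\frac1{2l'}+\frac1{3(l-l')}\Big)\qquad\text{if }l'<l.
$$

The product of these bounds is at most $\exp(2\sum_{l'\le l}1/l')\le e^2l^2$. This proves the claim.

*Averaging.* In each window $\mathcal I$, take as node an eigenvalue $\lambda_j$, $j>b$, at which $|q|$ is smallest. Let $W_{\mathcal I}=\sum_{\lambda_j\in\mathcal I}w_j$. The value of $q^2$ at the node is at most $W_{\mathcal I}^{-1}\sum_{\lambda_j\in\mathcal I}w_jq(\lambda_j)^2$. Lagrange interpolation and Cauchy–Schwarz give

$$
|q(\zeta)|^2\lesssim\Big(\sum_{\mathcal I}\frac{l(\mathcal I)^{-8}}{W_{\mathcal I}}\Big)\sum_{\mathcal I}\sum_{\lambda_j\in\mathcal I}w_jq(\lambda_j)^2 .
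$$

The first factor does not depend on $q$. Since $\mathbb E[1/\chi_N^2]\le3/N$ for $N\ge3$, its mean is $O(M^{-1}\sum_ll^{-5})=O(1/M)$. Finally, $\lambda_j\gtrsim\delta$ in every window. ∎

**Lemma S4** (Leading Eigenvectors Are Found)
*Suppose $\delta\gtrsim1$. With probability tending to one, both $z=r_0$ and $z=\hat K^{1/2}r_0$ satisfy*

$$
\sum_j\lambda_j\operatorname{dist}\big(u_j,\mathcal K_m(K,z)\big)^2\lesssim ns^{1-\beta}.
$$

*Proof.* We have $m^{\beta+2}\lesssim n$, so $m^3\log n=o(n)$. By Lemma S1 and Assumption 1, there is a constant $a\in(0,1]$ with $\lambda_j/\lambda_l\ge(l/j)^a$ for $j<l\le m$. Fix an integer $A$ with $A^a\ge3$, and let $j\le m/A$.

On $[0,\lambda_m]$, the Lagrange polynomial $\ell_j$ for the nodes $\lambda_1,\dots,\lambda_m$ is bounded by $\prod_{l\ne j}|\lambda_j/\lambda_l-1|^{-1}$. By concavity of $\zeta\mapsto\zeta^a$,

$$
|\lambda_j/\lambda_l-1|\ge\begin{cases}a(j-l)/j&l<j,\\(l-j)/(Aj)&j<l\le Aj,\\2&Aj<l\le m.\end{cases}
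$$

Using $\zeta^N/N!\le e^\zeta$, the product is at most $e^{j/a}e^{Aj}2^{Aj-m}$. For a small constant $c>0$ and $j\le cm$, this is at most $2^{-m/2}$.

For $b<j\le cm$, the vector $\ell_j(K)z/(u_j^\top z)\in\mathcal K_m(K,z)$ is therefore within $2^{-m/2}\|z\|/|u_j^\top z|$ of $u_j$. With probability tending to one, all $w_j$ lie in $[n^{-4},n]$, and then $\|z\|/|u_j^\top z|$ is polynomially bounded in $n$. Since $m\ge n^\gamma$, these indices contribute $o(1)$. The others contribute at most $\sum_{j>\max\{b,cm\}}\lambda_j\lesssim ns^{1-\beta}$. ∎

### S2.2 Proof of Theorem 2

Steps 1 to 3 use only $\delta\gtrsim1$. The windows of Lemma S3 contain $2m+3$ distinct eigenvalues, so $r_0,\dots,r_{2m}$ are almost surely nonzero.

Let $\mathcal J=\{j>b:\lambda_j\le\delta\}$, $W=\sum_{j\in\mathcal J}w_j$ and $W'=\sum_{j\notin\mathcal J}w_j$. At most $O(M)$ eigenvalues exceed $\delta$, and $\sum_{j\in\mathcal J}\lambda_j\lesssim\delta M\le n$. Hence

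$$
W\asymp_Pn,\qquad W'=O_P(M),\qquad\sum_{j\in\mathcal J}w_j(1+\lambda_j)=O_P(n).\tag{S2}
$$

**Step 1: The reported variance.** The matrix $\hat K^{1/2}C_i\hat K^{1/2}$ is the orthogonal projection onto the span of $\hat K^{1/2}S_i$. Therefore

$$
nV_i=\operatorname{tr}k_*(X,X)+\sum_j\frac{\lambda_j^2}{1+\lambda_j}\operatorname{dist}\big(u_j,\mathcal K_i(K,\hat K^{1/2}r_0)\big)^2 .
$$

The first term equals $\sum_{j\ge1}\lambda_j/(1+\lambda_j)\lesssim n^{1/\beta}=o(ns^{1-\beta})$. Lemma S4 bounds the second for all $i\ge m$. Conversely, Proposition 1 and Lemma S1 give, for all $i\le2m$ and without any condition on $\delta$,

$$
nV_i\ge\sum_{2s<j\le4s}\lambda_j\gtrsim ns^{1-\beta}.\tag{S3}
$$

**Step 2: From the error to the residual.** We have

$$
h(X)-\mu_i(X)=r_i+\big(h(X)-\mu_*(X)\big)-(v_*-v_i).
$$

The middle term has expected squared norm $\operatorname{tr}k_*(X,X)\lesssim n^{1/\beta}=\delta^{1/\beta}M$. The last term has squared norm at most $R_i$. Now $R_0=O_P(n)$, and the choice $p(\zeta)=-\zeta g(\zeta)$ in (S1) gives

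$$
R_m=O_P(\delta^2M).\tag{S4}
$$

Thus, uniformly in $i\ge m$,

$$
\|h(X)-\mu_i(X)-r_i\|^2=O_P(\min\{n,\delta^2M\}).\tag{S5}
$$

Since $n^2/(\delta M)=nM^{\beta-1}$, this is $O_P(D)$. It is $o_P(D)$ if $\delta\to\infty$.

**Step 3: Upper bound on the residual.** Write $v_{2m+1}-v_0=q(K)r_0$ with $\deg q\le2m$, and let $G=R_0-R_{2m+1}$. Galerkin orthogonality gives

$$
G=\sum_jw_j(1+\lambda_j)q(\lambda_j)=\sum_jw_j(1+\lambda_j)^2q(\lambda_j)^2 .
$$

In the first sum, apply Cauchy–Schwarz outside $\mathcal J$, and Lemma S3 with $a=2$ on $\mathcal J$. By (S2),

$$
G\le\sqrt{W'G}+O_P(n)\sqrt{G/(\delta^2M)} .
$$

Since $M\le M^{2\beta-1}=n^2/(\delta^2M)$, it follows that $G=O_P(n^2/(\delta^2M))$. Together with (S4),

$$
\sum_{m<i\le2m}(R_i-R_{i+1})\le\min\{G,R_m\}=O_P(D/\delta).\tag{S6}
$$

Let $\alpha_i=r_i^\top\hat Kr_i/\|r_i\|^2$. A CG step gains at least as much as an exact line search along $r_i$, so

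$$
\|r_i\|^2\le\alpha_i(R_i-R_{i+1}).
$$

If $b\ge m$, then $\alpha_i\le1+\lambda_{b+1}\lesssim\Lambda$. If $b<m$, we use that the residuals with $i>m$ are orthogonal to one another and to $\mathcal K_m(K,r_0)$. Bessel's inequality and Lemma S4 give $\sum_{m<i\le2m}\alpha_i\le m+O_P(ns^{1-\beta})=O_P(m\Lambda)$.

In both cases, Markov's inequality over the uniform choice of $i$ yields $\alpha_i=O_P(\Lambda)$. Applied to (S6), it yields $R_i-R_{i+1}=O_P(D/(\delta m))$. As $\Lambda=\delta m^2$, we obtain $\|r_i\|^2=O_P(mD)$. By (S5),

$$
L_i=O_P(mD/n).\tag{S7}
$$

**Step 4: Lower bound on the residual.** The hypothesis of the theorem gives $\delta\to\infty$. The choice $p=g$ in (S1) shows that $\rho_m\le W+W'+O_P(\delta M)$. By (S2),

$$
\frac1{\rho_m}\ge\frac1W-O_P\Big(\frac{\delta M}{n^2}\Big).\tag{S8}
$$

Next let $p\in\mathcal P_{2m}$ attain $\rho_{2m}=E_0+E_1$, where $E_0=\sum_jw_jp(\lambda_j)^2$ and $E_1=\sum_jw_j\lambda_jp(\lambda_j)^2$. Lemma S3 with $a=1$ and Cauchy's estimate give $|p'|^2\le\Xi E_1/(\delta^3M)$ on $[-1,\delta]$. Since $p(-1)=1$, every $j\in\mathcal J$ satisfies

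$$
1\le|p(\lambda_j)|+(1+\lambda_j)\sqrt{\Xi E_1/(\delta^3M)} .
$$

Averaging with the weights $w_j/W$ and using (S2), we get $1\le\sqrt{E_0/W}+O_P(1)\sqrt{E_1/(\delta^3M)}$. By Cauchy–Schwarz,

$$
\frac1{\rho_{2m}}\le\frac1W+O_P\Big(\frac1{\delta^3M}\Big).\tag{S9}
$$

The leading terms in (S8) and (S9) are the same random variable. Subtracting and applying Proposition 2,

$$
\sum_{m<i\le2m}\|r_i\|^{-2}=\frac1{\rho_{2m}}-\frac1{\rho_m}=O_P(1/D).
$$

Thus $\|r_i\|^{-2}=O_P(1/D)$ simultaneously for all these $i$, and $\|r_i\|^{-2}=O_P(1/(mD))$ for a typical $i$. The remainder in (S5) is $o_P(D)$, so the same bounds hold for $1/(nL_i)$. ∎

### S2.3 Proof of Theorem 3

By Proposition 1, the claims about coverage follow from those about $L_i/V_i$. Note that

$$
\frac{mD/n}{s^{1-\beta}}=\min\Big\{s^{2\beta-2}m^{3-2/\beta},\ \big(\Lambda\,m^{-(5/2-1/\beta)}\big)^2\Big\}.\tag{S10}
$$

If $\beta\xi+\theta\gamma<1$, then Theorem 2 applies and both terms in (S10) diverge. This proves the first claim.

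Suppose $\beta\xi+\theta\gamma>1$ and $\beta\xi+2\gamma\le1$. Then $\delta\gtrsim1$ and $\theta=\frac52-\frac1\beta$, so (S10) tends to zero. The second claim follows from (S3) and (S7).

It remains to treat $\beta\xi+2\gamma>1$, where $1/\delta$ grows like a power of $n$. With $m'=\lfloor m/2\rfloor$, $\bar\lambda=\lambda_{b+m'}\asymp\Lambda$ and the Chebyshev polynomial $\mathsf T_{m'}$, take

$$
p(\zeta)=\frac{\mathsf T_{m'}(1-2\zeta/\bar\lambda)}{\mathsf T_{m'}(1+2/\bar\lambda)}\prod_{j=b+1}^{b+m'}\frac{\lambda_j-\zeta}{\lambda_j+1}\in\mathcal P_m .
$$

The Chebyshev denominator is at least $\frac12(1+2/\sqrt{\bar\lambda})^{m'}$. So (S1) gives $R_m\le4R_0\exp(-c/\sqrt\delta)$ for some $c>0$. For $i\ge m$, the computational error $\|\mu_*(X)-\mu_i(X)\|^2\le\lambda_1R_m$ is therefore smaller than every power of $1/n$, in probability. Hence $nL_i=O_P(n^{1/\beta})=o_P(ns^{1-\beta})$, and (S3) completes the proof. ∎

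## S3 Validity After Refitting

We prove Theorem 4, now with general $\sigma^2$ and $w_j=(u_j^\top y)^2/(\lambda_j+\sigma^2)$.

**Expected error.** Up to an additive constant, the ridge objective equals $(v-v_*)^\top K\hat K(v-v_*)$, which is at least $\|K(v-v_*)\|^2$. Therefore, for every polynomial $p$ of degree at most $i$ with $p(-\sigma^2)=1$,

$$
\|\mu_*(X)-\tilde\mu_i(X)\|^2\le\sum_{j>b}w_j\lambda_jp(\lambda_j)^2.\tag{S11}
$$

Take $p(\zeta)=\prod_{b<j\le\min\{b+i,n\}}(\lambda_j-\zeta)/(\lambda_j+\sigma^2)$. The right side is then at most $Z_i=\sum_{j>b+i}w_j\lambda_j$, which has mean $\tau_i=\sum_{j>b+i}\lambda_j$.

The vector $h(X)-\mu_*(X)$ is centered Gaussian and independent of $y$. Its expected squared norm is $N_*=\operatorname{tr}k_*(X,X)$. Hence $n\,\mathbb E\tilde L_i\le N_*+\tau_i$. By Proposition 1, each of these two terms is at most $nV_i$ for every $y$. This proves (4).

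**Uniformity in $i$.** Both $Z_i$ and $\tau_i$ are nonincreasing in $i$, and $\tau_0\le(1+\lambda_1/\sigma^2)N_*\le2^JN_*$. For $l=0,\dots,J$, let $i_l$ be the first index with $\tau_{i_l}\le2^lN_*$.

By Gaussian concentration, a centered Gaussian vector with expected squared norm at most $v$ has norm above $(1+t)\sqrt v$ with probability at most $e^{-t^2/2}$. Put $c=1+\sqrt{2\log((J+2)/\alpha)}$. With probability at least $1-\alpha$,

$$
\|h(X)-\mu_*(X)\|^2\le c^2N_*\qquad\text{and}\qquad Z_{i_l}\le c^22^lN_*\quad\text{for all }l.
$$

Given $i$, take the least $l\ge0$ with $\tau_i\le2^lN_*$. Then $i\ge i_l$ and $2^lN_*\le\max\{N_*,2\tau_i\}\le2nV_i$. The triangle inequality gives $\tilde L_i\le(1+\sqrt2)^2c^2V_i$, which implies (5).

**Rate.** In the setting of Theorem 3, rescale to $\sigma=1$ and use the polynomial $g$ of Lemma S2 in (S11). This gives $n\tilde L_i=O_P(\delta M+n^{1/\beta})$, and $\delta M=n(sm^{2/\beta})^{1-\beta}$. By (S3), $\tilde L_i/V_i\to0$ in probability. Proposition 1 shows that the coverage tends to one. ∎
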